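# The Real-World Cost of Global Sim-to-Real Optimality in Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level reinforcement learning (RL) tunes a simulator so that the policy trained in it performs well in the real world. Anand et al. (2025) give a gradient method for this problem with a local guarantee. We determine how many real episodes a global guarantee requires. Suppose that the simulator has $d$ parameters, that policies are trained with entropy coefficient $\beta$, and that an unmodeled transition occurs within the effective horizon with probability $p$. For $p^{j+1}<\varepsilon<p^j$, the minimax number of real episodes needed to find an $\varepsilon$-best simulator is

$$\beta^{-d(1-2^{-j})}$$

as $\beta\to0$, up to constants and one logarithm. Cancelling one, two or three orders of simulator error therefore has exponent $d/2$, $3d/4$ or $7d/8$. The lower bound holds for every algorithm, even with affine simulators and known rewards. The upper bound holds for state and action spaces of any finite size and uses one batch of real data. For $\varepsilon<p^2$, methods driven only by returns, including outer-level policy gradient with restarts, need order $\beta^{-d}$ episodes.

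## 1 Introduction

Policies are often trained in simulation because real interaction is expensive. The simulator that predicts best need not produce the best policy. Anand et al. (2025) address this objective mismatch by differentiating the trained policy with respect to the simulation parameters and ascending the real-world return. They argue that tuning a few simulation parameters can be preferable to fine-tuning a large policy. They also note that their guarantee is local, contrast it with global methods such as Bayesian optimization, and leave an offline outer level to future work.

We ask what the best possible global method can achieve. At entropy coefficient $\beta$, the sensitivity of the trained policy can be of order $1/\beta$, so grid search uses about $\beta^{-d}$ real episodes. This bound treats the trained policies as an arbitrary Lipschitz family. But each of them solves an optimization problem, and in a model that resembles the real world.

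We find the exact value of this structure. The sensitivity of the policy is controlled by the curvature of a convex function of the simulation parameters. A Lipschitz convex function cannot be highly curved everywhere, and this halves the exponent. The control persists along a trajectory for as long as the real world follows the simulator. After an unmodeled transition a new convex function takes over, and half of the remaining saving is lost. We construct real worlds in which every one of these losses is unavoidable.

Section 2 reviews related work, and Sections 3 and 4 define the problem. Section 5 states the results, and Section 6 constructs the hard instances. Sections 7 and 8 discuss the results and conclude. All proofs are in the appendices.

## 2 Related Work

*Simulator adaptation.* Nikishin et al. (2022) and Chen et al. (2022) differentiate soft-optimal policies with respect to the model. Anand et al. (2025) extend this to general stochastic policy gradient (SPG) methods. Their convergence guarantee, like finite-sample analyses of bi-level RL (Gaur et al., 2026), concerns stationarity. Bansal et al. (2017) search over models by Bayesian optimization. Dann et al. (2026) learn simulators with small worst-case value error, with guarantees under a coverage condition. Wagenmaker et al. (2024) use a simulator to design exploration in low-rank MDPs. We assume neither coverage nor low rank.

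*Agnostic RL.* Our problem is to compete with a policy class $\Pi$. The standard online bounds scale with $|\Pi|$, or with the number of action sequences within the horizon (Kearns et al., 1999; Jia et al., 2023). Applied to a grid, the first gives the baseline $\beta^{-d}$. We know of no better earlier bound that is independent of the state and action spaces. Hiding a reward at one leaf of a tree is a standard lower-bound device (Krishnamurthy et al., 2016). The question here is how large a tree a smooth $d$-parameter simulator can address.

*Techniques.* The exponent $d/2$ is familiar from convex approximation (Dudley, 1974). Lemma 2(a) is a standard stability property of Macbeath regions (Ewald et al., 1970). Lemma 2(b), and the idea of taking the better of a primal and a polar volume estimate, adapt the volume-sensitive bound of Arya et al. (2020) for a single convex body. We iterate this idea along a trajectory and tie the number of iterations to simulator error. Completing an importance-weighted trajectory with a model value follows Thomas and Brunskill (2016). Similar exponents arise in batched bandits (Perchet et al., 2016), where $j$ counts rounds of feedback. Our algorithm has only one round.

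## 3 Preliminaries

### Reinforcement Learning

The real world has finite state and action spaces $\mathcal S,\mathcal A$, an unknown transition kernel $P$, a known reward $r\in[0,1]$, a known initial distribution, and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$.

### In-sim Reinforcement Learning

A simulator is a known family of kernels $P_\theta$ and rewards $R_\theta\in[0,1]$, indexed by $\theta\in\Theta=[0,1]^d$. For $0<\beta\le1/2$, the in-sim policy $\pi_\theta$ is defined by

$$Q_\theta=R_\theta+\gamma P_\theta V_\theta,\qquad V_\theta(s)=\beta\log\Big(\frac1{|\mathcal A|}\sum_a e^{Q_\theta(s,a)/\beta}\Big),\qquad \pi_\theta(a|s)\propto e^{Q_\theta(s,a)/\beta}.$$

This is the optimum of in-sim SPG with a tabular softmax policy, entropy coefficient $\beta$, and training starts of full support. The factor $1/|\mathcal A|$ does not affect the policy and ensures $0\le V_\theta\le H$.

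**Notation.** $|\cdot|$ is the Euclidean norm, $\omega_d$ is the volume of the unit ball, and $E^\circ=\{v:y\cdot v\le1\ \forall y\in E\}$ is the polar of $E$.

## 4 Global Sim-to-Real Optimality

The outer objective is the normalized real-world return

$$F(\theta)=(1-\gamma)\,\mathbb E_{\pi_\theta,P}\sum_{t\ge0}\gamma^t r(s_t,a_t).$$

An algorithm may compute freely with the simulator. It may run real episodes of any length, using adaptively chosen, history-dependent policies. It *succeeds* if it returns $\hat\theta$ with $F(\hat\theta)\ge\max_\theta F(\theta)-\varepsilon$.

**Assumption 1 (Smoothness).** $P_\theta$ and $R_\theta$ are $C^2$ in $\theta$. For every $(s,a)$, their first and second derivatives in every unit direction are bounded by $1$, in $\ell_1$ norm for $P_\theta(\cdot|s,a)$.

**Assumption 2 (Accuracy).** For a known kernel $\bar P$ and a known $\delta\in(0,1]$, we have $P\ge(1-\delta)\bar P$ and $P_\theta\ge(1-\delta)\bar P$ entrywise, for all $\theta$.

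Thus each real transition independently follows the known physics $\bar P$ with probability $1-\delta$. Otherwise it follows an unknown kernel, and we call it a *disturbance*. Disturbances are not labeled in the data. For $\delta=1$ the assumption is vacuous.

If $\tau_j$ is the number of steps until the $j$-th disturbance, then

$$\mathbb E\gamma^{\tau_j}=p^j,\qquad p:=\frac{\gamma\delta}{1-\gamma+\gamma\delta}.$$

Let $J_\theta(s)$ be the normalized real value of $\pi_\theta$. Let $W_\theta(s)$ be the part of it earned before the first disturbance, which can be computed from $\bar P$ and $r$. Then

$$0\le J_\theta-W_\theta\le p. \tag{1}$$

For $\varepsilon\ge p$, maximizing the expectation of $W_\theta(s_0)$ therefore succeeds without real data. This is a form of the simulation lemma (Kearns and Singh, 2002).

Let $N^\star$ be the least number of episodes such that every simulator, on spaces of any finite size, admits an algorithm that succeeds with probability at least $2/3$ in every real world allowed by the assumptions.

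## 5 Global Bi-level RL

### 5.1 Sensitivity Analysis along Real Trajectories

Two lemmas underlie the upper bound. Define

$$U_s(\theta)=V_\theta(s)+H^3|\theta|^2,\qquad D_s(\theta,v)=U_s(\theta+v)+U_s(\theta-v)-2U_s(\theta).$$

**Lemma 1 (Sensitivity and curvature).** Each $U_s$ is convex and $3\sqrt d\,H^3$-Lipschitz, and $F$ is $2H^3/\beta$-Lipschitz. Whenever $\theta\pm v\in\Theta$,

$$D_s(\theta,v)\ge\beta\,\mathrm{KL}\big(\pi_\theta(\cdot|s)\,\|\,\pi_{\theta+v}(\cdot|s)\big)+\gamma\,\mathbb E_{a\sim\pi_\theta,\ s'\sim P_\theta}D_{s'}(\theta,v). \tag{2}$$

If $D_s(\theta,v)\ll\beta$, the policies $\pi_\theta$ and $\pi_{\theta+v}$ nearly agree at $s$. By (2), they are likely to keep agreeing until a disturbance occurs.

For a continuous convex function $U$ on $\Theta$ and an interior point $\theta$, let

$$M_U(\theta)=\{v:\ \theta\pm v\in\Theta,\ \ U(\theta+v)+U(\theta-v)-2U(\theta)\le\beta\}.$$

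This is a symmetric convex body. Write $m_U(\theta)=\beta^{-d}\operatorname{vol}M_U(\theta)$. By convexity, the second difference is at most $\lambda\beta$ on $\lambda M_U(\theta)$ for $\lambda\in[0,1]$.

For a $G$-Lipschitz $U$, define a distribution $\nu_U$ in two steps. First draw a slope $y$ uniformly from the ball of radius $2G$. Then draw a point uniformly from

$$C(y)=\Big\{x\in\Theta:\ U(x)-y\cdot x\le\min_{x'\in\Theta}\big(U(x')-y\cdot x'\big)+3\beta\Big\}.$$

**Lemma 2 (Sampling near an unknown parameter).**

(a) If $c\in\theta+\frac18M_U(\theta)$, then $\frac14M_U(\theta)\subseteq M_U(c)\subseteq4M_U(\theta)$.

(b) If $\operatorname{dist}(\theta,\partial\Theta)\ge\beta/G$ and $0<\lambda\le1$, then

$$\nu_U\big(\theta+\lambda M_U(\theta)\big)\ge\Big(\frac{\lambda}{512d^3G}\Big)^d\frac1{m_U(\theta)}.$$

Large regions are easy to hit by sampling parameters uniformly. Part (b) says that small regions are easy to hit by sampling slopes. Both lemmas are proved in Appendix A.

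### 5.2 An Offline Outer Level

Fix $j\ge1$ and $p^{j+1}<\varepsilon\le1$. Set

$$\eta=\frac{\varepsilon-p^{j+1}}8,\quad T=\lceil H\log(1/\eta)\rceil,\quad\chi=\Big(\frac\eta T\Big)^2,\quad\lambda=\frac{\chi\eta}j,\quad G=\frac{4j\sqrt d\,H^3}\eta.$$

Divide $\Theta$ into cubes of side $1/\lceil\sqrt d\,H^3/(\eta\beta)\rceil$, and let $\mathcal G$ be the set of their centers. Let $\mathfrak T$ be the family of subsets of $\{0,\dots,T-1\}$ that contain $0$ and have at most $j$ elements.

**Algorithm 1 (Global bi-level RL).**

*Collect $N$ independent real episodes of length $T$ as follows.*

1. Choose a set of draw times uniformly from $\mathfrak T$.
2. At the $i$-th draw time, call the current state $\sigma_i$ and put $U^i=U_{\sigma_1}+\dots+U_{\sigma_i}$.
3. With probability $1/2$, draw $c_i$ from $\nu_{U^i}$. Otherwise draw it uniformly from $Z_i$, where $Z_1=\Theta$ and $Z_i=c_{i-1}+M_{U^{i-1}}(c_{i-1})$ for $i>1$.
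4. Follow $\pi_{c_i}$ until the next draw time.

*For each $\theta\in\mathcal G$, replay and score each episode.*

5. Call $t<T$ an *alarm* if $t=0$ or $D_{s_t}(\theta,c-\theta)>\chi\beta$, where $c$ is the last parameter drawn before $t$. Let $\tau$ be the $(j+1)$-st alarm, or $T$ if there is none.
6. Call the episode *compatible* if, before $\tau$, draws occur exactly at alarms and each $c_i$ lies in $\theta+\lambda M_{U^i}(\theta)$. At the first violation, stop the replay and give the score $0$.
7. For a compatible episode, let $q_i$ be the conditional probability, given the past, that the $i$-th draw lands in its required set. Give the score $wX$, where
$$w=\frac{|\mathfrak T|}{\prod_iq_i},\qquad X=(1-\gamma)\sum_{t<\tau}\gamma^tr(s_t,a_t)+\gamma^\tau W_\theta(s_\tau).$$

*Return the $\theta\in\mathcal G$ with the highest mean score.*

**Theorem 1 (Upper bound).** There is an absolute constant $C$ such that, for every $\zeta\in(0,1)$, Algorithm 1 succeeds with probability at least $1-\zeta$ whenever

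$$N\ge\Big(\frac{djH}\eta\Big)^{Cdj}\,\beta^{-d(1-2^{-j})}\,\log\frac1{\beta\zeta}.$$

The proof is in Appendix B.

### 5.3 Lower Bounds

**Theorem 2 (Lower bound).**

(a) Fix $d,\gamma,\delta$, an integer $j\ge1$, and $0<\varepsilon<p^j$. There is $c>0$ such that $N^\star\ge c\,\beta^{-d(1-2^{-j})}$ for all small $\beta$. The bound holds with $P_\theta$ affine and $R_\theta=r$.

(b) Fix instead $d$, $j$, $p\in(0,1)$ and $0<\varepsilon<p^j$. Take $H=C'\log(1/\beta)$ for a large constant $C'$, with $\delta$ determined by $p$. Then a bound of the same form holds with only two actions.

In case (b), the prefactor in Theorem 1 is polylogarithmic in $1/\beta$, so the exponent is sharp there too.

**Corollary 1 (Minimax rate).** Fix $d,\gamma,\delta$ and $p^{j+1}<\varepsilon<p^j$ with $j\ge1$. As $\beta\to0$,

$$N^\star=\Omega\big(\beta^{-d(1-2^{-j})}\big)\qquad\text{and}\qquad N^\star=O\big(\beta^{-d(1-2^{-j})}\log(1/\beta)\big).$$

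Call an algorithm *return-driven* if it deploys one policy $\pi_\theta$ per episode and, from an episode with zero return, retains only the fact that the return was zero. This covers Bayesian optimization and evolutionary search on observed returns. It also covers the outer-level SPG update of Anand et al. (2025) with Monte Carlo returns as the critic, exact sensitivities, and any restart rule, because a zero return gives a zero gradient estimate.

**Theorem 3 (Return-driven methods).** Fix $d,\gamma,\delta$ and $0<\varepsilon<p^2$. As $\beta\to0$, return-driven algorithms need $\Omega(\beta^{-d})$ episodes in the worst case to succeed with probability $2/3$.

Theorems 2 and 3 are proved in Appendix C.

## 6 Illustrative Examples

Both examples have absorbing states *win* and *lose*, and $R_\theta=r$ is the indicator of *win*. Hence $V_\theta(\text{win})=H$ and $V_\theta(\text{lose})=0$. The kernel $\bar P$ leaves every state unchanged. It remains to specify the transitions made with the other probability $\delta$.

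**Nested grids.** For an integer $n\ge2$ and $0\le i\le j$, put

$$n_i=n^{2^{j-i}},\qquad h_i=8^{-i}n_i/n_0,\qquad\text{so that } n_{i+1}h_{i+1}=h_i/8.$$

For $1\le i\le j$, a state at level $i$ is a sequence $(k_1,\dots,k_{i-1})$ with $k_l\in\{0,\dots,n_l-1\}^d$. Its *address* is $z=\sum_{l<i}h_lk_l$. Episodes start at the empty sequence.

The action set is $\{0,\dots,n_1-1\}^d$. At level $i$ only the residue $k$ of the action modulo $n_i$ matters, and all residues have equally many representatives. The simulator moves to *win* with conditional probability $\frac12+\frac{u}{4d}$ and to *lose* otherwise, where

$$u=u_\theta(z,k)=\frac{(\theta-z)\cdot k-h_i|k|^2/2}{n_i}. \tag{3}$$

The in-sim policy thus prefers the $k$ for which $z+h_ik$ is closest to $\theta$.

The real world moves instead to $(k_1,\dots,k_{i-1},k)$. At level $j$, it moves to *win* if this completed sequence equals a secret sequence $\ell$, and to *lose* otherwise. The number of possible secrets is

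$$L=\prod_{i=1}^jn_i^d=n_0^{d(1-2^{-j})}. \tag{4}$$

We will take $n_0$ of order $1/\beta$. Each level reads half of the digits of $\theta$ that remain above resolution $\beta$.

**Hidden detector.** There is a start state and one state for each $z\in h\mathbb Z^d\cap\Theta$. The actions are $0,\pm e_1,\dots,\pm e_d$. The simulator moves from the start to *lose*. From $z$ it moves to *win* with conditional probability $\frac12+\frac u4$ and to *lose* otherwise, where

$$u=0\ \text{ for action }0,\qquad u=\pm(\theta_l-z_l)-h/4\ \text{ for action }\pm e_l.$$

The real world moves from the start to one secret $z$. From each grid state, action $0$ leads to *win* and the others lead to *lose*. A trajectory that leaves the start reveals the secret, but its return is almost always zero unless $\theta$ is already close to $z$.

## 7 Discussions

The results give the following exponents of $1/\beta$.

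| Target accuracy | Minimax exponent | Return-driven methods |
|---|---|---|
| $\varepsilon\ge p$ | no episodes | no episodes |
| $p^2<\varepsilon<p$ | $d/2$ | at least $d/2$ |
| $p^3<\varepsilon<p^2$ | $3d/4$ | $d$ |
| $p^{j+1}<\varepsilon<p^j$, $j\ge3$ | $d(1-2^{-j})$ | $d$ |

The local guarantee of Anand et al. (2025) cannot be made global at a cost polynomial in $d$ and $1/\beta$. This is so at every accuracy below the simulation-lemma level $p$. Limited expressivity is not the cause, since the nested-grid simulator can produce a policy whose return is arbitrarily close to the true optimum.

Sensitivity analysis is nevertheless useful for global search. Algorithm 1 uses it to decide which policies to deploy and when one episode can stand in for another. For $\varepsilon<p^2$, using it only inside a return-driven gradient estimate gives no better exponent than grid search.

### Limitations

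The bounds differ by a logarithm, and they do not determine the exponent at the thresholds $\varepsilon=p^j$ for $j\ge2$. The prefactor in Theorem 1 is large, so its advantage over grid search is asymptotic. We count real episodes and do not bound computation. The upper bound assumes exact entropy-regularized in-sim policies and does not cover arbitrary local optima of neural policies. The hard instances have size polynomial in $1/\beta$ for fixed $d$.

## 8 Conclusions

We determined, up to a logarithm, how the real-world cost of global bi-level RL depends on the entropy coefficient. Convexity of the corrected in-sim value halves the exponent of grid search. Each further order of simulator error to be cancelled halves the saving. A single batch of real episodes attains the resulting rate, and no adaptive algorithm improves its exponent.

## A Proofs of Lemma 1 and Lemma 2

### A.1 Proof of Lemma 1

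The soft maximum is nonexpansive in the sup norm, so

$$\|V_\theta-V_{\theta'}\|_\infty\le\|Q_\theta-Q_{\theta'}\|_\infty\le(1+\gamma H)|\theta-\theta'|+\gamma\|V_\theta-V_{\theta'}\|_\infty.$$

Since $1+\gamma H=H$, both $V_\theta$ and $Q_\theta$ are $H^2$-Lipschitz. This gives the Lipschitz bound for $U_s$.

It also shows that $\log\pi_\theta$ is $2H^2/\beta$-Lipschitz, and hence so is $\pi_\theta(\cdot|s)$ in total variation. If two policies are within total variation $x$ at every state, coupling bounds the difference of their normalized returns by $(1-\gamma)\sum_t\gamma^t(t+1)x=Hx$. This proves the bound for $F$.

Write $\Delta f=f_{\theta+v}+f_{\theta-v}-2f_\theta$. Then

$$\Delta Q=\Delta R+\gamma P_\theta\Delta V+\gamma(\Delta P)V_\theta+\gamma\sum_\pm(P_{\theta\pm v}-P_\theta)(V_{\theta\pm v}-V_\theta).$$

By Assumption 1 and $1+\gamma H+2\gamma H^2\le2H^2$,

$$\Delta Q\ge\gamma P_\theta\Delta V-2H^2|v|^2. \tag{5}$$

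For every $\theta'$, the definition of $\pi_{\theta'}$ gives, at state $s$,

$$V_{\theta'}(s)=\mathbb E_{a\sim\pi_\theta}\big[Q_{\theta'}(s,a)-\beta\log(|\mathcal A|\pi_\theta(a|s))\big]+\beta\,\mathrm{KL}(\pi_\theta\|\pi_{\theta'}).$$

Taking the second difference in $\theta'$ yields

$$\Delta V(s)=\mathbb E_{a\sim\pi_\theta}\Delta Q(s,a)+\beta\sum_\pm\mathrm{KL}(\pi_\theta\|\pi_{\theta\pm v}).$$

Insert (5), add $2H^3|v|^2$, and use $H^3-H^2=\gamma H^3$ to obtain (2).

Finally, (2) implies $\min_sD_s\ge\gamma\min_sD_s$, so every $D_s$ is nonnegative. Thus $U_s$ is continuous and midpoint convex, hence convex. ∎

### A.2 Proof of Lemma 2

Write $M=M_U(\theta)$. Subtracting an affine function from $U$ does not change second differences.

**(a)** Subtract a supporting affine function so that $U\ge0=U(\theta)$. Then $U\le\beta$ on $\theta+M$. For $u,v\in M/2$, the points $\theta+u\pm v$ lie in $\theta+M$, so the second difference at $\theta+u$ in direction $v$ is at most $2\beta$. Halving $v$ gives

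$$u\in\tfrac12M_U(\theta)\quad\Longrightarrow\quad\tfrac14M_U(\theta)\subseteq M_U(\theta+u).$$

This proves the first inclusion. It also gives $\theta-c\in M/8\subseteq\frac12M_U(c)$. Applying the same implication at the interior point $c$ proves the second inclusion.

**(b)** Consider the convex set of approximate slopes

$$B=\{y:\ U(x)\ge U(\theta)+y\cdot(x-\theta)-\beta\ \text{ for all }x\in\Theta\}.$$

It contains a ball around any subgradient at $\theta$. Taking $x=\theta+(\beta/G)y/|y|$ shows that $|y|\le2G$ on $B$.

By John's theorem (1948), every convex body in $\mathbb R^d$ lies between an ellipsoid and its dilation by $d$ about the center. So there are a point $y_0$ and an origin-centered ellipsoid $E$ with $y_0+E\subseteq B\subseteq y_0+dE$.

*Step 1: $\frac\beta{4d}E^\circ\subseteq M$.* For this step, normalize $U\ge0=U(\theta)$. This translates $B$ so that it contains $0$.

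Let $v\in\partial M$. Either its second difference equals $\beta$, or one of $\theta\pm v$ lies on $\partial\Theta$. After possibly replacing $v$ by $-v$, the point $\theta+v$ is therefore not interior to $K=\{x\in\Theta:U(x)\le\beta/2\}$. Since $\theta$ is interior to $K$, separation gives a vector $y$ with

$$y\cdot v=\beta/2,\qquad y\cdot(x-\theta)\le\beta/2\quad\text{for }x\in K.$$

We claim that $y\in B$. The defining inequality is immediate for $x\in K$. For $x\in\Theta\setminus K$, convexity puts $\theta+\frac{\beta}{2U(x)}(x-\theta)$ in $K$, which gives $y\cdot(x-\theta)\le U(x)$.

Thus $y\in B-B\subseteq2dE$, and $\max_{e\in E}e\cdot v\ge\beta/(4d)$. This holds for every $v\in\partial M$, which proves the inclusion. In particular,

$$\operatorname{vol}E^\circ\le(4d)^dm_U(\theta). \tag{6}$$

*Step 2: if $y\in y_0+E/2$, then $\theta+M\subseteq C(y)\subseteq\theta+8\beta E^\circ$.* Let $g(x)$ be $U(x)-y\cdot x$ minus its minimum on $\Theta$. Since $y\in B$, we have $0\le g(\theta)\le\beta$. For $v\in M$, it follows that $g(\theta+v)+g(\theta-v)\le3\beta$. This gives the first inclusion.

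For $x\in C(y)$ and $e\in E/2$, the vector $y+e$ lies in $B$. Hence $e\cdot(x-\theta)\le g(x)-g(\theta)+\beta\le4\beta$, which gives the second inclusion.

*Step 3: comparing volumes.* Restrict the sampled slope to $y_0+E/2$. Using Step 2, the identity $\operatorname{vol}E\operatorname{vol}E^\circ=\omega_d^2$, and (6),

$$\nu_U(\theta+\lambda M)\ge\frac{\operatorname{vol}E}{(4G)^d\omega_d}\cdot\frac{\lambda^d\operatorname{vol}M}{(8\beta)^d\operatorname{vol}E^\circ}\ge\Big(\frac\lambda{512d^2G}\Big)^d\frac{\omega_d}{m_U(\theta)}.$$

The claim follows from $\omega_d\ge d^{-d}$. ∎

## B Proof of Theorem 1

By Lemma 1, every $U^i$ is convex and $G$-Lipschitz, and $\max_{\mathcal G}F\ge\max_\Theta F-\eta$. The grid has at most $(G/\beta)^d$ points, each at distance at least $\beta/G$ from $\partial\Theta$. Also $\lambda\le\chi\le1/8$, and all draws are almost surely interior. Fix $\theta\in\mathcal G$.

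### B.1 The weights are bounded

Consider a compatible episode with $k\le j$ draws. Put $M_i=M_{U^i}(\theta)$, $m_i=m_{U^i}(\theta)$ and $m_0=\beta^{-d}$. Second differences of convex functions are nonnegative, so $M_i\subseteq M_{i-1}$ for $i>1$.

For $i>1$, compatibility and Lemma 2(a) give

$$\theta+\lambda M_i\subseteq c_{i-1}+2\lambda M_{i-1}\subseteq Z_i,\qquad\operatorname{vol}Z_i\le(4\beta)^dm_{i-1}.$$

The uniform draw therefore hits $\theta+\lambda M_i$ with probability at least $(\lambda/4)^dm_i/m_{i-1}$. This bound also holds for $i=1$. Combining it with Lemma 2(b),

$$q_i\ge\kappa\max\Big\{\frac{m_i}{m_{i-1}},\frac1{m_i}\Big\},\qquad\kappa=\frac12\Big(\frac\lambda{512d^3G}\Big)^d.$$

Set $\alpha_i=1-2^{-(k-i+1)}$, so that $2\alpha_i-1=\alpha_{i+1}$ and $\alpha_{k+1}=0$. A maximum is at least any weighted geometric mean, so

$$q_i\ge\kappa\Big(\frac{m_i}{m_{i-1}}\Big)^{\alpha_i}\Big(\frac1{m_i}\Big)^{1-\alpha_i}=\kappa\,\frac{m_i^{\alpha_{i+1}}}{m_{i-1}^{\alpha_i}}.$$

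The product telescopes to $\prod_iq_i\ge\kappa^k\beta^{d(1-2^{-k})}$. Since $|\mathfrak T|\le T^{j-1}$,

$$w\le w_{\max}:=T^{j-1}\kappa^{-j}\beta^{-d(1-2^{-j})}. \tag{7}$$

### B.2 The bias is small

Define the *tracking process* as follows. It runs in the real world and draws a parameter at each of the first $j$ alarms. Each draw uses the sampler of Algorithm 1, conditioned on landing in $\theta+\lambda M_i$. The process acts with the latest $\pi_{c_i}$ and stops at $\tau$.

Fix a set of draw times. Restrict the law of an episode with these draw times to compatibility, and weight it by $1/\prod_iq_i$. Up to time $\tau$, the result is the law of the tracking process restricted to having that set of draw times. Summing over $\mathfrak T$ shows that the expected score $S(\theta)$ equals the expectation of $X$ under tracking.

Whenever the tracking process acts, its current parameter satisfies $D_{s_t}(\theta,c-\theta)\le\chi\beta$. Indeed, either there is no alarm, or a fresh draw has made this quantity at most $\lambda\beta$. By (2) and Pinsker's inequality, $\pi_c(\cdot|s_t)$ is within total variation $\sqrt\chi=\eta/T$ of $\pi_\theta(\cdot|s_t)$.

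Define the *ideal process* in the same way, but with actions sampled from $\pi_\theta$, and write $\mathbb E'$ for its expectation. Since $X\in[0,1]$, coupling gives

$$|S(\theta)-\mathbb E'X|\le\eta.$$

By the Markov property at the bounded stopping time $\tau$ and (1),

$$F(\theta)-\mathbb E'X=\mathbb E'\big[\gamma^\tau(J_\theta-W_\theta)(s_\tau)\big]\in\big[0,\ p\,\mathbb E'\gamma^\tau\big].$$

It remains to bound $\mathbb E'\gamma^\tau$. Call an alarm after time $0$ *false* if no disturbance has occurred since the preceding draw. Condition on the history through a draw $c$ at time $t_0$. For $t\ge t_0$, let

$$Y_t=\gamma^{t-t_0}D_{s_t}(\theta,c-\theta)\,\mathbf 1\{\text{no disturbance between }t_0\text{ and }t\}.$$

Since $(1-\delta)\bar P\le P_\theta$ and $D_s\ge0$, inequality (2) makes $Y_t$ a nonnegative supermartingale. Also $Y_{t_0}\le\lambda\beta$. Let $t_1$ be the next alarm, or $T$ if there is none. Optional stopping gives

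$$\mathbb E'\big[\gamma^{t_1-t_0}\mathbf 1\{t_1\text{ is a false alarm}\}\big]\le\lambda/\chi.$$

There are at most $j$ draws, and $t_1\le\tau$ for each. Episodes with a false alarm thus contribute at most $j\lambda/\chi=\eta$ to $\mathbb E'\gamma^\tau$. Episodes with $\tau=T$ contribute at most $\gamma^T\le\eta$. In every other episode, each of the $j$ gaps between alarms contains a disturbance, so $\tau\ge\tau_j$.

Hence $\mathbb E'\gamma^\tau\le p^j+2\eta$, and

$$F(\theta)-p^{j+1}-3\eta\le S(\theta)\le F(\theta)+\eta. \tag{8}$$

### B.3 Selecting the simulator

By (7), the scores lie in $[0,w_{\max}]$. Their mean is at most $1$, so their variance is at most $w_{\max}$. Suppose that

$$N\ge3w_{\max}\eta^{-2}\log(2|\mathcal G|/\zeta).$$

By Bernstein's inequality and a union bound, all mean scores are within $\eta$ of their expectations with probability at least $1-\zeta$. On this event, (8) gives

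$$F(\hat\theta)\ge\max_{\mathcal G}F-p^{j+1}-6\eta\ge\max_\Theta F-\varepsilon.$$

Finally, $T$, $G$ and $1/\lambda$ are bounded by fixed powers of $djH/\eta\ge8$. The sample size stated in Theorem 1 therefore suffices. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2(a)

Use the nested grids. Since $n_{l+1}h_{l+1}=h_l/8$ and $h_{l+1}\le h_l/8$,

$$\sum_{l>i}n_lh_l\le h_i/7. \tag{9}$$

All addresses therefore lie in $[0,1/7]^d$. In (3) we have $|u|\le2d$ and $|\nabla_\theta u|\le\sqrt d$. So the simulator is a valid affine family, and Assumptions 1 and 2 hold.

*Every secret has a good simulator.* For $\ell=(k_1^*,\dots,k_j^*)$, set $\theta_\ell=\sum_ih_ik_i^*$. At the level-$i$ state on the secret path, (9) gives $\theta_\ell-z=h_i(k_i^*+e)$ with $\|e\|_\infty\le1/4$. Thus

$$u_{\theta_\ell}(z,k_i^*)-u_{\theta_\ell}(z,k)=\frac{h_i}{2n_i}\big(|k-k_i^*-e|^2-|e|^2\big)\ge\frac{8^{-j}}{4n_0}\|k-k_i^*\|_1. \tag{10}$$

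The action-dependent part of $Q_\theta$ is $\gamma\delta Hu/(4d)$. Summing over the integer lattice, the probability of the correct residue is at least

$$\Big(\sum_{k\in\mathbb Z^d}e^{-b\|k\|_1}\Big)^{-1}=\tanh(b/2)^d,\qquad b=\frac{\gamma\delta H\,8^{-j}}{16d\beta n_0}.$$

Let $F_\ell$ be the outer objective in the world with secret $\ell$. It equals $p^j$ times the product of the $j$ probabilities of choosing the correct residue.

Put $g=(p^j-\varepsilon)/2$. Choose a constant $b_0$ with $p^j\tanh(b_0/2)^{dj}\ge\varepsilon+g$, and take the largest $n$ for which $b\ge b_0$. For small $\beta$, this gives $n\ge2$ and $n_0=\Theta(1/\beta)$. Moreover, $F_\ell(\theta_\ell)\ge\varepsilon+g$ for every $\ell$.

*The secret must be searched for.* Success requires $F_\ell(\hat\theta)\ge g$. Since $\sum_\ell F_\ell(\theta)\le1$ for every $\theta$, a given output succeeds for at most $1/g$ secrets.

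Run the algorithm in the null world, where every completed sequence leads to *lose*. Each episode completes at most one sequence. With shared randomness, the run in world $\ell$ is identical to this null run unless the null run completes $\ell$. For a uniformly random secret, the success probability is therefore at most $(N+1/g)/L$.

Hence $N\ge2L/3-1/g$, and (4) completes the proof. ∎

### C.2 Proof of Theorem 2(b)

Let $n$ be the largest power of two with $n_0\le1/\beta$. Replace each level-$i$ state by a binary tree of depth $d\log_2n_i$, whose ends correspond to the residues $k$.

At an inner vertex, $\bar P$ moves to the chosen child, and the remaining probability $\delta$ goes to *lose* in both the simulator and the real world. At an end, $\bar P$ stays put, and the remaining probability is assigned as it was for residue $k$, whichever action is taken.

The total depth over all levels is $D\le d\log_2(1/\beta)$. Put $\mu=\gamma(1-\delta)$, so that $1-\mu=1/(H(1-p))$. Given $\xi\in(0,1/2)$, taking $C'$ large ensures $\mu^D\ge1-\xi$.

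The in-sim value of an end is $pH(\frac12+\frac u{4d})$. By (10), at $\theta_\ell$ the correct end of each tree on the secret path exceeds every other end of that tree by at least $c_1\beta H$, where $c_1=p\,8^{-j}/(16d)$.

By induction, the value of a vertex at height $l$ lies in $[\mu^lv-\beta l,\ \mu^lv]$, where $v$ is the largest end value below it. The correct action therefore has a $Q$-value advantage of at least

$$c_1\beta H/2-\beta D\ge c_1\beta H/4$$

for large $C'$. The probability of any wrong move is at most $De^{-c_1H/4}$, which is at most $\xi$ for small $\beta$.

Thus $F_\ell(\theta_\ell)\ge(1-\xi)^2p^j\ge\varepsilon+g$ for small $\xi$. We still have $\sum_\ell F_\ell\le1$, and each episode still completes at most one sequence. The counting argument of C.1 applies unchanged. ∎

### C.3 Proof of Theorem 3

Use the hidden detector with $h=16b\beta/(\gamma\delta H)$, for a constant $b$ chosen below. For small $\beta$ we have $h\le1$, and both assumptions hold. The logits at state $z$ are $4bu/h$ up to a common constant, and $F_z(\theta)=p^2\pi_\theta(0|z)$. Consequently,

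$$\pi_z(0|z)=\frac1{1+2de^{-b}},\qquad\pi_\theta(0|z)\le\exp\big(b-4b\|\theta-z\|_\infty/h\big).$$

Put $g=(p^2-\varepsilon)/2$, and choose $b$ so that $F_z(z)\ge\varepsilon+g$. Summing the second bound over the lattice gives $\sum_z\pi_\theta(0|z)\le C_2$ for every $\theta$, where $C_2$ depends only on $b$ and $d$.

Let $\theta_1,\dots,\theta_N$ and $\hat\theta$ be the choices that a return-driven algorithm makes when all its returns are zero. In world $z$, the probability that it ever sees a nonzero return is at most $\mathbb E\sum_i\pi_{\theta_i}(0|z)$. If it sees none, success requires $\pi_{\hat\theta}(0|z)\ge g$, which holds for at most $C_2/g$ secrets.

There are at least $h^{-d}$ secrets. The average success probability is therefore at most $C_2(N+1/g)h^d$, which forces $N=\Omega(\beta^{-d})$. ∎
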